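\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\vspace{2mm}\noindent\textit{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bs}{\mathbf{s}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bth}{\boldsymbol{\theta}}\newcommand{\bal}{\boldsymbol{\alpha}}
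\newcommand{\bXi}{\boldsymbol{\Xi}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cL}{\mathcal{L}}\newcommand{\fm}{\mathfrak{m}}

\title{Positivity Alone Regularizes at the Parametric Rate\\ Only up to Degree Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide quadratic network that fits $O(nr)$ random samples of a rank-$r$ teacher in dimension $n$ must equal that teacher, however it was trained.
We determine what becomes of this fact for the activation $|t|^q$, for every real $q>1$. For even $q$, this is the recovery of a positive tensor from rank-one measurements.
For a fixed teacher with $r$ relevant directions, the set of interpolating networks of all widths shrinks to a point at $m\asymp n^\kappa$ samples, where $\kappa=\max\{1,\frac{q(r+2)}{2(q+r)}\}$.
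The rate is therefore linear exactly when $q\le2$.
Below it, some interpolating network has all of its neurons orthogonal to the teacher.
For even $q\ge4$ and orthonormal teachers of slowly growing rank, we find the threshold with its exact constant, and the transition is all-or-nothing.
Finally, for $q>2$, trace minimization leaves the exponent unchanged, whereas weight decay recovers the teacher from $O(n)$ samples.
\end{abstract}

\section{Introduction}

A positive semidefinite (PSD) $n\times n$ matrix of rank $r$ is the only PSD matrix that matches $O(nr)$ of its random rank-one measurements \citep{kabanava,rsk}.
\citet{rsk} draw a conclusion for learning.
An overparameterized network with quadratic activations needs neither a penalty nor a well-chosen training algorithm, because only one function in the model fits the data.
They call this problem-statement regularization.

Is this a property of networks with positive output weights, or only of quadratic ones?
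We answer the question for the networks
\begin{equation}\label{eq:net}
f_{\bW}(\bz)=\sum_j|\ip{\bw_j}{\bz}|^q,\qquad q>1,
\end{equation}
where the matrix $\bW$ may have any number of columns $\bw_j\in\R^n$.
Counting the parameters of the teacher suggests that $nr$ samples should still suffice.
For even $q$, flattening the tensor $\sum_j\bw_j^{\otimes q}$ into a PSD matrix suggests $rn^{q/2}$ samples instead.
Both guesses are wrong for every $q>2$.

\subsection{Contribution}

We give matching upper and lower bounds on the number of Gaussian samples at which the interpolating network becomes unique (Theorem~\ref{thm:rate}).
Above degree two, the rank of the teacher enters the \emph{exponent} of $n$.
One quartic neuron needs $n^{6/5}$ samples, two need $n^{4/3}$, and three need $n^{10/7}$.
When the rank grows slowly, we locate the threshold to within a factor $1+o(1)$ (Theorem~\ref{thm:sharp}).

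We also determine when regularization matters.
For $q>2$, rotation-invariant monotone norms of the network function do not improve the rate, while weight decay improves it by a power of $n$ (Propositions~\ref{prop:convex} and~\ref{prop:decay}).
All of these results concern solution sets. We make no claim about the cost of finding a solution.

\subsection{Notation}

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm.
The variable $g$ is standard normal, and $\gamma=\E|g|^q$.
We write $\E f$ for the mean of $f$ under $N(0,\bI)$ and $\bP_mf$ for its average over the $m$ samples.
``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.
The symbols $\lesssim$, $\asymp$, $c$ and $C$ hide constants.
These depend on $q$ and the fixed teacher in Theorem~\ref{thm:rate}, and only on $q$ and $\delta$ in Theorem~\ref{thm:sharp}.

\subsection{Related Work}

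\parheading{Uniqueness from Positivity.}
Singleton feasible sets were found for nonnegative sparse vectors by \citet{bruckstein}, and for phase retrieval by \citet{demanet} and \citet{candesli}.
The case $q=2$ of Theorem~\ref{thm:rate}(a) is due to \citet{kabanava}, with another proof by \citet{rsk}.
Thresholds for quadratic networks have been studied further by \citet{sarao}, \citet{erba} and \citet{martin}.

\parheading{Other Activations.}
\citet{gkz} show that nonnegative output weights control the norm of networks that fit the data, and deduce generalization bounds.
\citet{kizildag} recovers low-rank tensors from rank-one measurements by rank minimization.
\citet{chenmeka} learn polynomials of a few linear forms from nearly linearly many samples, with a dedicated algorithm.
We know of no earlier work that determines, for $q\ne2$, when \emph{every} interpolating network of the form \eqref{eq:net} is correct.

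\parheading{Techniques.}
The scale $n^{q/2}$ is familiar from the empirical approximation of $q$-th moments \citep{guedon}.
Our lower bound aims one neuron at each sample, as in \citet{bubeck}, and adds an isotropic term, as in ellipsoid fitting \citep{kane,bmmp}.
Our upper bounds rely on the samples with the smallest labels, which also drive the null initialization of \citet{nullinit}.
We use the small-ball method \citep{km}, expansions around the true atoms as in super-resolution \citep{duval}, and an inexact dual certificate as in \citet{candesli}.
The moment comparison in Lemma~\ref{lem:cert} follows the log-concavity argument of \citet{nayar}.

\section{Rank-One Sensing in Degree $q$}

To include every width, we call a \emph{network} any function
\[
f(\bz)=\int|\ip{\bw}{\bz}|^q\,d\nu(\bw),
\]
where $\nu$ is a nonnegative measure on $\R^n$ with finite $q$-th moment.
Its \emph{trace} is $\tr f=\int\|\bw\|^qd\nu=\E f/\gamma$.
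For $q=2$, networks are PSD quadratic forms and this is the usual trace.

Split the input as $\bz=(\bu,\bv)\in\R^r\times\R^{n-r}$.
The \emph{teacher} is
\begin{equation}\label{eq:teacher}
f_0(\bz)=\sum_{j=1}^kc_j|\ip{\bth_j}{\bu}|^q,
\end{equation}
where $c_j>0$ and the $\bth_j$ are pairwise non-parallel unit vectors that span $\R^r$.
We draw independent $\bz_1,\dots,\bz_m\sim N(0,\bI_n)$ and observe the labels $y_i=f_0(\bz_i)$.
By rotation invariance, using the first $r$ coordinates loses no generality.
The feasible set is
\[
F=\{\text{networks }f:\ f(\bz_i)=y_i\text{ for all }i\le m\}.
\]
Since networks are homogeneous, sampling uniformly from the sphere gives the same set.

A \emph{memorizer} is an element of $F$ that depends on $\bv$ only.
It fits every label, yet its output on a fresh input is independent of the teacher's.
By Carath\'eodory's theorem, a memorizer can be replaced by one with the same trace and at most $m+1$ neurons.

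\subsection{A Quartic Example}

The following heuristic explains the exponent.
Take $f_0(\bz)=z_1^4$.
A unit neuron aimed at a sample outputs about $n^2$ there and about $1$ elsewhere.
Fitting all labels with such neurons therefore adds a background of order $m/n^2$ to every sample.
Weights cannot be negative, so this is a problem only for labels below the background.
There are about $m(m/n^2)^{1/4}$ such labels.
As long as this number is well below $n$, the neurons can be chosen orthogonal to the corresponding samples.
That stops being possible at $m\asymp n^{6/5}$.
We prove that no other way of fitting the data survives past this order.

\section{Main Results}

\begin{theorem}\label{thm:rate}
Fix $q>1$ and a teacher \eqref{eq:teacher}. If $q$ is an even integer, assume that $k=r$. Put
\[
\kappa=\max\Big\{1,\ \frac{q(r+2)}{2(q+r)}\Big\}.
\]
There are constants $c,C>0$ such that the following hold w.h.p.
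\begin{enumerate}
\item[(a)] If $m\ge Cn^\kappa$, then $F=\{f_0\}$.
\item[(b)] If $m\le cn^\kappa$, then $F$ contains a memorizer $f$. For $q>2$, one may take $\tr f\le Cn^{\kappa-q/2}=o(1)$.
\end{enumerate}
\end{theorem}

When the rank grows, the gap between the two constants closes.
For $0<\tau<\gamma$, define
\[
I(\tau)=\sup_{\beta\ge0}\big\{-\beta\tau-\log\E e^{-\beta|g|^q}\big\},
\qquad
\fm(\tau)=\frac{\tau\,n^{q/2}}{\gamma(\gamma-\tau)}.
\]
The rate function $I$ decreases from $\infty$ to $0$, and $\fm$ increases from $0$ to $\infty$.
Hence there is a unique $\tau_*$ with
\begin{equation}\label{eq:mstar}
rI(\tau_*)=\log\big(\fm(\tau_*)/n\big),\qquad\text{and we set }m_*=\fm(\tau_*).
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $q\ge4$ be even and $f_0(\bz)=\sum_{j\le r}z_j^q$, where $r\to\infty$ and $r=n^{o(1)}$.
For every fixed $\delta\in(0,1/2)$, the following hold w.h.p.
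\begin{enumerate}
\item[(a)] If $m\ge(1+\delta)m_*$, then $F=\{f_0\}$.
\item[(b)] If $m\le(1-\delta)m_*$, then $F$ contains a memorizer $f$ with $\tr f<\tr f_0$.
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{sec:rate} and~\ref{sec:sharp}.
We have $I(\tau)=q^{-1}\log(1/\tau)+O(1)$ as $\tau\to0$, and $I(\tau)\sim(\gamma-\tau)^2/(2\operatorname{Var}g^q)$ as $\tau\to\gamma$.
So \eqref{eq:mstar} gives
\[
m_*\asymp n^\kappa\quad(r\le\log n),
\qquad
m_*\sim n^{q/2}\sqrt{\frac{r}{(q-2)\operatorname{Var}(g^q)\log n}}\quad(r\gg\log n).
\]
For quartic networks, the second expression is $n^2\sqrt{r/(192\log n)}$.

\begin{remark}
Theorem~\ref{thm:rate} does not extend to $q=1$.
There, a neuron can always be split into two nearby neurons with the same signs on all samples, so $F$ is almost surely not a singleton.
\end{remark}

\section{Applications}

For $q=2$, \citet{rsk} observe that a trace penalty gains at most a constant factor over feasibility.
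For $q=2$ the trace also equals the weight decay penalty $\|\bW\|_F^2$.
Above degree two the two penalties differ, and they need different numbers of samples.

\subsection{Convex Penalties Do Not Change the Rate}

Let $\Omega\ge0$ be a penalty on networks of finite width, viewed as functions.
Assume that it is subadditive, positively homogeneous, rotation invariant and not identically zero, and that $\Omega(f+f')\ge\Omega(f)$.
Examples are the trace and, for even $q$, every Schatten norm of the square flattening of $\sum_j\bw_j^{\otimes q}$.

\begin{prop}\label{prop:convex}
In Theorem~\ref{thm:rate}(b) with $q>2$, we have $\inf_F\Omega=o(\Omega(f_0))$ w.h.p., so minimizing $\Omega$ does not return the teacher.
In Theorem~\ref{thm:sharp}, trace minimization has the same threshold $m_*$ as feasibility.
\end{prop}

\begin{proof}
Let $\Omega_1$ be the penalty of one unit neuron.
Then $\Omega(f)\le\Omega_1\tr f$, so $\Omega_1>0$, and $\Omega(f_0)\ge c_1\Omega_1$.
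Now apply the two theorems.
\end{proof}

\subsection{Weight Decay Restores the Linear Rate}

\begin{prop}\label{prop:decay}
In the setting of Theorem~\ref{thm:rate}, let $q>2$, and let $\bW_0$ have columns $c_j^{1/q}(\bth_j,0)$.
There is a constant $C$ such that, if $m\ge Cn$, then w.h.p. every $\bW$ of any width with $f_{\bW}\in F$ and $\|\bW\|_F\le\|\bW_0\|_F$ satisfies $f_{\bW}=f_0$.
\end{prop}

Thus the interpolator of least weight norm is exact from $O(n)$ samples, while feasibility alone needs $n^\kappa\gg n$.
The proof is at the end of Section~\ref{sec:rate}.

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

We first construct memorizers.
For uniqueness, we measure the error of a feasible network inside the teacher's subspace by a number $\Gamma$.
The smallest labels show that the error outside this subspace is much smaller than $\Gamma$.
The typical labels bound $\Gamma$ by the outside error, and the two bounds force $\Gamma=0$.
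Two standard tools, Lemmas~\ref{lem:vc} and~\ref{lem:gauss}, are stated in Appendix~\ref{app:tools}.
Since $F$ decreases with $m$, we always take $m$ at the boundary of the stated range.

\subsection{Memorizing the Labels}

\begin{lemma}\label{lem:mem}
Fix $q>2$ and $\eta>0$. Let $d\le n\le m\le n^{q/2+o(1)}$, and let $y_1,\dots,y_m\ge0$ and $0<Q_1<Q_2$ be deterministic.
Put $L=\{i:y_i<Q_2\}$ and $d'=d-|L|$. Suppose that $d'\ge3n/4$ and
\begin{equation}\label{eq:memhyp}
\frac{\gamma}{(d')^{q/2}}\sum_i(y_i-Q_1)_+\le(1-\eta)Q_1,
\qquad
Q_2-Q_1\ge n^{-o(1)}\Big(Q_2+\frac{m}{n^{q/2}}\max_iy_i\Big).
\end{equation}
If the $\bv_i\sim N(0,\bI_d)$ are independent, then w.h.p. some network $f$ on $\R^d$ has $f(\bv_i)=y_i$ for all $i$ and $\E f\le Q_2$.
\end{lemma}

The proof is in Appendix~\ref{app:mem}.
Our labels are independent of the $\bv_i$, so we may apply the lemma conditionally on them, with $d=n-r$.

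Let $q>2$, so that $1<\kappa<q/2$.
Take $m=\lfloor cn^\kappa\rfloor$ and $Q_2=2Q_1=C_0mn^{-q/2}$.
For a large constant $C_0$, \eqref{eq:memhyp} holds w.h.p. provided $d'\ge3n/4$.
Since $f_0(\bz)\gtrsim\|\bu\|^q$, the binomial variable $|L|$ has mean $\lesssim mQ_2^{r/q}\lesssim c^{1+r/q}n$.
So $|L|\le n/5$ w.h.p. when $c$ is small, and part (b) follows.

For $q\le2$ and $m\le n/2$, let $\bv_i^*$ be the basis dual to the $\bv_i$ in their span.
Then $\sum_iy_i|\ip{\bv_i^*}{\bv}|^q$ is a memorizer.

\subsection{Expanding Around the Teacher}\label{sec:expand}

For part (a), the case $q=2$ is known \citep{kabanava}, so let $q\ne2$. Put
\[
\sigma(t)=|t|^q,\qquad D(t,s)=\sigma(t+s)-\sigma(t)-\sigma'(t)s,\qquad \phi(t,s)=s^2(|t|+|s|)^{q-2}.
\]
We use the elementary bounds
\begin{equation}\label{eq:breg}
D(t,s)\asymp\phi(t,s),\qquad|\partial_sD(t,s)|\lesssim|s|(|t|+|s|)^{q-2}.
\end{equation}
Both right-hand sides increase with $|s|$, because $q>1$.

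Write a neuron as $\bw=(\ba,\bb)\in\R^r\times\R^{n-r}$.
Assign it to a cell $\mathcal V_j$ for which $|\ip{\ba}{\bth_j}|$ is largest, and flip its sign so that $\ip{\ba}{\bth_j}\ge0$. Put
\[
\be=\ba-\|\ba\|\bth_j,\qquad
R_{\bw}(\bz)=D\big(\|\ba\|\ip{\bth_j}{\bu},\ \ip{\be}{\bu}+\ip{\bb}{\bv}\big)\ge0.
\]
Note that $\|\be\|\le2\|\ba\|$. Expanding each neuron, and using $\sigma(t)=t\sigma'(t)/q$, gives
\begin{equation}\label{eq:expand}
f-f_0=\underbrace{\sum_j\sigma'(\ip{\bth_j}{\bu})\ip{\bh_j}{\bu}}_{\ell_\parallel}
+\underbrace{\sum_j\sigma'(\ip{\bth_j}{\bu})\ip{\bH_j}{\bv}}_{\ell_\perp}
+\underbrace{\int R_{\bw}\,d\nu}_{R},
\end{equation}
where
\[
M_j=\int_{\mathcal V_j}\|\ba\|^qd\nu,\qquad
\bh_j=\frac{M_j-c_j}{q}\,\bth_j+\int_{\mathcal V_j}\|\ba\|^{q-1}\be\,d\nu,\qquad
\bH_j=\int_{\mathcal V_j}\|\ba\|^{q-1}\bb\,d\nu.
\]
Stack these vectors into $\bh$ and $\bH$, and define
\[
\cE=\int\|\ba\|^{q-2}\|\be\|^2d\nu,\qquad\Gamma=\|\bh\|+\cE,\qquad\Delta(\bu)=(f-f_0)(\bu,0).
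\]
The integrand of $\cE$ is read as zero when $\ba=0$.
Since $2\|\ba\|\ip{\be}{\bth_j}=-\|\be\|^2$, taking the inner product of $\bh_j$ with $\bth_j$ gives
\begin{equation}\label{eq:mass}
|M_j-c_j|\lesssim\Gamma.
\end{equation}

\begin{lemma}\label{lem:sub}
There is a compact subset $U$ of the unit ball of $\R^r$, disjoint from the hyperplanes $\bth_j^\perp$, such that w.h.p. every $\nu$ satisfies
$\sup_U|\Delta|\lesssim\Gamma\lesssim\bP_m[\mathbf 1_U|\Delta|]$.
\end{lemma}

This is a statement in the fixed dimension $r$. It is proved in Appendix~\ref{app:sub}.

\subsection{Small Labels Confine the Neurons}

Let $\varepsilon=(C_1n/m)^{1/r}$ for a large constant $C_1$.
We take $m/n$ large enough that $\varepsilon\le1$. No constant below depends on $\varepsilon$.

\begin{lemma}\label{lem:slab}
W.h.p., every $f\in F$ satisfies
$\|\bH\|\lesssim\varepsilon\Gamma$ and $\int\phi(\varepsilon\|\ba\|,\|\bb\|)\,d\nu\lesssim\varepsilon^q\Gamma$.
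\end{lemma}

\begin{proof}
Let $\bP_\varepsilon$ average over the samples with $\|\bu_i\|\le\varepsilon$.
W.h.p. there are at least $cC_1n$ of them.
Given their indices, they are independent, $\bu/\varepsilon$ has density $\asymp1$ on the unit ball, and $\bv$ is an independent Gaussian vector.
We consider two families of events under this law.

First, for $\bw\in\mathcal V_j$, the event
\[
|\ip{\bth_j}{\bu}|\ge\varepsilon/2,\qquad|\ip{\be}{\bu}+\ip{\bb}{\bv}|\ge\|\bb\|
\]
has probability $\gtrsim1$. On it, $R_{\bw}\gtrsim\phi(\varepsilon\|\ba\|,\|\bb\|)$ by \eqref{eq:breg}.

Second, given $\bu$, the variable $\ell_\perp$ is a centered Gaussian with variance $\lesssim\varepsilon^{2q-2}\|\bH\|^2$.
The mean of this variance is $\gtrsim\varepsilon^{2q-2}\|\bH\|^2$, because the functions $\sigma'(\ip{\bth_j}{\cdot})$ are linearly independent (Appendix~\ref{app:sub}).
So the event $\ell_\perp\ge c\varepsilon^{q-1}\|\bH\|$ has probability $\gtrsim1$.

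Both families have VC dimension $O(n)$.
For large $C_1$, Lemma~\ref{lem:vc} gives the two lower bounds in
\[
\bP_\varepsilon R_{\bw}\gtrsim\phi(\varepsilon\|\ba\|,\|\bb\|),
\qquad
\varepsilon^{q-1}\|\bH\|\lesssim\bP_\varepsilon(\ell_\perp)_+\le\bP_\varepsilon|\ell_\perp|\lesssim\varepsilon^{q-1}\|\bH\|,
\]
uniformly in $\bw$ and $\bH$. The upper bound follows from Lemma~\ref{lem:gauss} with $T=0$ and $l=2$.

If $f\in F$, then $\ell_\parallel+\ell_\perp+R=0$ on the samples.
As $R\ge0$, the selected samples satisfy $(\ell_\perp)_+\le|\ell_\parallel|\lesssim\varepsilon^q\Gamma$.
This bounds $\|\bH\|$.
Then $\bP_\varepsilon R\le\bP_\varepsilon(|\ell_\parallel|+|\ell_\perp|)\lesssim\varepsilon^q\Gamma$, which gives the second claim.
\end{proof}

\subsection{Typical Labels Bound the Remaining Error}

Put $S(\bz)=\int|\ip{\bb}{\bv}|^qd\nu$ if $q>2$, and $S=0$ if $q<2$.

\begin{lemma}\label{lem:bulk}
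If $\varepsilon$ is below a small constant, then w.h.p. every $f\in F$ satisfies $\Gamma\lesssim\bP_m\min(S,\Gamma)$.
\end{lemma}

\begin{proof}
At a sample, feasibility gives $-\Delta(\bu)=\ell_\perp(\bz)+R(\bu,\bv)-R(\bu,0)$.
Let $\bu\in U$ and $s=\ip{\bb}{\bv}$.
The first argument of $D$ in $R_{\bw}$ then has size $\asymp\|\ba\|$.
By \eqref{eq:breg}, for any $\eta\in(0,1]$,
\[
|R_{\bw}(\bu,\bv)-R_{\bw}(\bu,0)|
\lesssim|s|(\|\be\|+|s|)(\|\ba\|+|s|)^{q-2}
\lesssim\eta\|\ba\|^{q-2}\|\be\|^2+\eta^{-1}\phi(\|\ba\|,s).
\]
The last step treats the cases $|s|\le\eta\|\be\|$ and $|s|>\eta\|\be\|$ separately. For $\bb\ne0$ we also have
\[
\phi(\|\ba\|,s)\lesssim\phi(\|\ba\|,\|\bb\|)\,(1+s^2/\|\bb\|^2)+\mathbf 1_{q>2}|s|^q.
\]
Integrating over $\nu$ bounds $|\Delta(\bu)|$.
In this bound we may replace $S$ by $\min(S,\Gamma)$, since $|\Delta|\lesssim\Gamma$ on $U$.
Now average, using Lemma~\ref{lem:sub} and the bound $\bP_m\ip{\bb}{\bv}^2\lesssim\|\bb\|^2$ from Lemma~\ref{lem:gauss}:
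\[
\Gamma\lesssim\|\bH\|+\eta\Gamma+\eta^{-1}\Big(\int\phi(\|\ba\|,\|\bb\|)\,d\nu+\bP_m\min(S,\Gamma)\Big).
\]
Since $\phi(t,s)\le\max(1,\varepsilon^{2-q})\phi(\varepsilon t,s)$, Lemma~\ref{lem:slab} bounds both $\|\bH\|$ and the integral by $C\varepsilon\Gamma$.
Choose $\eta$ small, and then $\varepsilon$ small, to absorb these terms and $\eta\Gamma$.
\end{proof}

\subsection{Concluding the Proof}

It suffices to show that $\Gamma=0$.
Indeed, Lemma~\ref{lem:slab} then gives $\bb=0$ almost everywhere, and all terms in \eqref{eq:expand} vanish.
For $q<2$ and $m\ge Cn$, this is Lemma~\ref{lem:bulk}.

For $q>2$, Lemma~\ref{lem:slab} gives $\int\|\bb\|^qd\nu\lesssim\varepsilon^q\Gamma$.
Lemma~\ref{lem:bulk}, and Lemma~\ref{lem:gauss} with $T=0$ and $l=q$, then give
\[
\Gamma\lesssim\bP_mS\lesssim\Big(1+\frac{n^{q/2}}m\Big)\Big(\frac{C_1n}m\Big)^{q/r}\Gamma.
\]
Because $\kappa(1+q/r)=q/2+q/r$, the factor on the right is as small as we like when $m\ge Cn^\kappa$ and $C$ is large.
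So $\Gamma=0$. \hfill$\blacksquare$

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Let $\nu$ be the counting measure on the columns of $\bW$.
By \eqref{eq:mass} and $q>2$,
\[
\int_{\mathcal V_j}\|\ba\|^2d\nu\ge M_j^{2/q}\ge c_j^{2/q}-C\Gamma.
\]
The constraint $\|\bW\|_F^2\le\sum_jc_j^{2/q}$ therefore gives $\int\|\bb\|^2d\nu\lesssim\min(1,\Gamma)\le\Gamma^{2/q}$.

For $T>0$, put $G(\bz)=\int(|\ip{\bb}{\bv}|-T\|\bb\|)_+^2\,d\nu$.
Since $\nu$ is a counting measure,
\[
S\lesssim T^q\int\|\bb\|^qd\nu+G^{q/2}\lesssim T^q\varepsilon^q\Gamma+G^{q/2}.
\]
Moreover $\min(G^{q/2},\Gamma)\le\Gamma^{1-2/q}G$.
Lemma~\ref{lem:bulk}, and Lemma~\ref{lem:gauss} with $l=2$, give
\[
\Gamma\lesssim\Big(T^q\varepsilon^q+\frac nm+\E(|g|-T)_+^2\Big)\Gamma.
\]
Choose $T$ large and then $m/n$ large. This forces $\Gamma=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The lower bound again comes from Lemma~\ref{lem:mem}.
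For the upper bound we build a dual certificate by tilting the samples toward small labels.
The two arguments meet at $m_*$.

\subsection{The Tilted Law}

For $\beta>0$, let $x$ have density proportional to $e^{-x^2/2-\beta x^q}$.
Write $\E_\beta$ for expectation when the coordinates of $\bu$ are independent copies of $x$ and $\bv$ is Gaussian. Put
\[
\tau=\E_\beta x^q,\qquad\varepsilon=(1+\beta)^{-1/q},\qquad\bar\beta=\beta/(1+\beta).
\]
The density of $x/\varepsilon$ is proportional to $\exp(-\varepsilon^2t^2/2-(1-\varepsilon^q)t^q)$.
This family extends continuously to $\varepsilon\in[0,1]$.
So each even moment of $x/\varepsilon$ is $\asymp1$, and strict inequalities between finitely many moments hold with a uniform margin.

In particular $\tau\asymp(1+\beta)^{-1}$ and $-d\tau/d\beta=\operatorname{Var}_\beta x^q\asymp(1+\beta)^{-2}$.
Together with $I'(\tau)=-\beta$, this gives
\begin{equation}\label{eq:orders}
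\gamma-\tau\asymp\bar\beta,\qquad I(\tau)\asymp\log(1+\beta^2),\qquad
\fm(\tau)\asymp\frac{n^{q/2}}\beta,\qquad
-\frac{dI}{d\log\fm}=\frac{\beta\tau(\gamma-\tau)}\gamma\asymp\bar\beta^2.
\end{equation}
Let $\beta_*$ correspond to $\tau_*$, and put $\Lambda=r\bar\beta_*^2$.
If $\beta_*\le1$, then \eqref{eq:mstar} gives $r\beta_*^2\gtrsim\log n$.
If $\beta_*\ge1$, it gives $r\log(1+\beta_*^2)\lesssim\log n$.
Since $r\to\infty$ and $r=n^{o(1)}$, in both cases
\[
|\log\beta_*|=o(\log n),\qquad m_*=n^{q/2+o(1)},\qquad\bar\beta_*\gtrsim r^{-1/2},\qquad\Lambda/\log r\to\infty.
\]
For $s\in[1/2,2]$, define $\tau_s$ by $\fm(\tau_s)=sm_*$. Its tilt is $\asymp\beta_*$, so \eqref{eq:orders} yields
\begin{equation}\label{eq:slack}
\log(m_*/n)-rI(\tau_s)\asymp\Lambda\log s.
\end{equation}
We write $\zeta$ for any positive quantity that is smaller than every fixed power of $1/r$.
Both $e^{-c\Lambda}$ and $n^{-c}$ are of this kind.

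\subsection{Below the Threshold}

Let $m=\lfloor(1-\delta)m_*\rfloor$, $Q_1=r\tau_{1-\delta/2}$ and $Q_2=r\tau_{1-\delta/4}$.
By Chernoff's bound and \eqref{eq:slack}, the expected number of labels below $Q_2$ is at most $ne^{-c\Lambda}$.
So $d'=(1-o(1))n$ w.h.p.

The labels have mean $r\gamma$ and standard deviation $O(\sqrt r)$, which is $o(r\gamma-Q_1)$ because $\Lambda\to\infty$.
Hence, w.h.p.,
\[
\frac{\gamma}{(d')^{q/2}}\sum_i(y_i-Q_1)_+
=(1+o(1))\frac{\gamma m(r\gamma-Q_1)}{n^{q/2}}
=(1+o(1))\frac{1-\delta}{1-\delta/2}\,Q_1.
\]
Also $Q_2-Q_1\gtrsim r\tau_*\bar\beta_*\ge n^{-o(1)}$, while $Q_2$, $mn^{-q/2}$ and $\max_iy_i$ are at most $n^{o(1)}$.
Lemma~\ref{lem:mem} gives a memorizer with $\E f\le Q_2<r\gamma=\E f_0$. This proves (b).

\subsection{A Population Certificate}

From now on $m=\lceil(1+\delta)m_*\rceil$ and $\tau=\tau_{1+\delta/2}$, with tilt $\beta$.
We use the expansion of Section~\ref{sec:expand}, with the $\bth_j$ equal to the standard basis. Define
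\[
\cL=\E_\beta-\frac\tau\gamma\,\E,\qquad
\Phi_0(\bw)=\|\ba\|^{q-2}\big(\varepsilon^q\|\be\|^2+\varepsilon^{q-2}\|\bb\|^2\big),\qquad
\Phi(\bw)=\Phi_0(\bw)+\|\bb\|^q.
\]

\begin{lemma}\label{lem:cert}
The form $Y(\bw)=\cL\ip{\bw}{\bz}^q$ vanishes at each $(\bth_j,0)$, and
$Y(\bw)\ge(\gamma-\tau)\|\bb\|^q+c\bar\beta\,\Phi_0(\bw)$ for all $\bw$.
\end{lemma}

The proof is in Appendix~\ref{app:cert}.
Put $\bar\bu=\bu/\varepsilon$, and let $\bPsi(\bz)\in\R^{rn}$ stack the vectors $\bar u_j^{q-1}(\bar\bu,\bv)$ for $j\le r$.
Then \eqref{eq:expand} reads $f-f_0=\ip{\bx}{\bPsi}+R$ for some $\bx\in\R^{rn}$.
The gradient of the nonnegative form $Y$ vanishes at its zeros, so
\[
\cL\bPsi=0,\qquad\cL R_{\bw}=Y(\bw).
\]
Under the tilted law, $\ip{\be}{\bu}+\ip{\bb}{\bv}$ has each fixed $L^l$ norm $\lesssim\varepsilon\|\be\|+\|\bb\|$. So \eqref{eq:breg} gives
\begin{equation}\label{eq:R2}
(\E_\beta R_{\bw}^2)^{1/2}\lesssim\Phi(\bw).
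\end{equation}

\subsection{Sampling the Certificate}

The density of the tilted law with respect to the Gaussian law is
\[
\lambda=\exp\big(rI(\tau)+\beta(r\tau-f_0)\big).
\]
Accept each sample independently with probability $\min(1,\lambda/K)$, where $K=\exp(rI(\tau)+c_0\Lambda)$.
By \eqref{eq:slack}, we can choose $c_0>0$ so that $m/K\ge ne^{c_0\Lambda}$.
The lower-tail bound for sums of independent nonnegative variables gives
\[
\Pr\nolimits_\beta(\lambda>K)\le\exp\Big(-\frac{c_0^2\Lambda^2}{2\beta^2r\,\E_\beta x^{2q}}\Big)\le e^{-c\Lambda}.
\]
So w.h.p. we accept $N\ge ne^{c_0\Lambda}/2$ samples.
Given $N$, they are independent and identically distributed.
Their density with respect to the tilted law is proportional to $\min(1,K/\lambda)$. It is at most $2$, and it is within $\zeta$ of $1$ in $L^2$.
Let $\bP_+$ average over the accepted samples, and put $\cL_m=\bP_+-(\tau/\gamma)\bP_m$.

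\begin{lemma}\label{lem:plus}
W.h.p., $\|\cL_m\bPsi\|\le\zeta$, and for all $\bw$ and $\bx$,
\[
\bP_+R_{\bw}\ge\E_\beta R_{\bw}-\zeta\Phi(\bw),\qquad\|\bx\|\lesssim r^2\,\bP_+|\ip{\bx}{\bPsi}|.
\]
\end{lemma}

\begin{proof}
The superlevel sets of $R_{\bw}$ and of $|\ip{\bx}{\bPsi}|$ form classes of VC dimension $O(rn)$.
By Lemma~\ref{lem:vc}, their frequencies under $\bP_+$ are uniformly within $\zeta$ of their tilted probabilities. Hence
\[
\E_\beta R_{\bw}-\bP_+R_{\bw}\le\int_0^\infty\min\big(\zeta,\ t^{-2}\E_\beta R_{\bw}^2\big)\,dt=2\big(\zeta\,\E_\beta R_{\bw}^2\big)^{1/2}.
\]
With \eqref{eq:R2}, this is the claim about $R_{\bw}$.

By sign symmetry, the Gram matrix $\E_\beta\bPsi\bPsi^\top$ is block diagonal, with three kinds of blocks.
Each $\bar u_j^{q-1}v_l$ forms its own block.
Each pair $\bar u_j^{q-1}\bar u_l$, $\bar u_l^{q-1}\bar u_j$ with $j\ne l$ forms a block, with correlation at most $1-c$ by the strict Cauchy--Schwarz inequality.
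The last block consists of the $\bar u_j^q$, which are independent with variance $\gtrsim1$.
Thus $\ip{\bx}{\bPsi}$ has $L^2$ norm $\gtrsim\|\bx\|$.
By the triangle inequality over $j$, its $L^4$ norm is $\lesssim\sqrt r\|\bx\|$.
The Paley--Zygmund inequality gives $\Pr_\beta(|\ip{\bx}{\bPsi}|\ge c\|\bx\|)\gtrsim r^{-2}$, which proves the claim about $\bx$.

Finally, the $L^2$ bound on the density shows that the mean of $\bP_+\bPsi$ is within $\zeta$ of $\E_\beta\bPsi$.
The total variance of $\bP_+\bPsi$ is $\lesssim rn/N\le\zeta$.
That of $\bP_m\bPsi$ is $\lesssim\varepsilon^{-2q}rn/m\le\zeta$.
Since $\cL\bPsi=0$, Chebyshev's inequality bounds $\|\cL_m\bPsi\|$.
\end{proof}

The next lemma identifies the one deviation that is not negligible.
It comes from neurons aimed at individual samples.

\begin{lemma}\label{lem:minus}
W.h.p., for all $\bw$,
\[
\bP_mR_{\bw}\le\E R_{\bw}+(1+o(1))\frac{n^{q/2}}m\|\bb\|^q+\zeta\Phi(\bw).
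\]
\end{lemma}

\begin{proof}
Write $\ip{\bb}{\bv}=s^\flat+s^\sharp$, where $s^\flat$ is $\ip{\bb}{\bv}$ clipped at $\pm\|\bb\|\log n$.
Let $R^\flat_{\bw}$ be $R_{\bw}$ with $\ip{\bb}{\bv}$ replaced by $s^\flat$.
Since $D$ is convex in its second argument and $\bv$ is symmetric, $\E R^\flat_{\bw}\le\E R_{\bw}$.

W.h.p. $\max_i\|\bu_i\|\le n^{o(1)}$, and we also have $\varepsilon\ge n^{-o(1)}$.
So $R^\flat_{\bw}\le n^{o(1)}\Phi(\bw)$ on the samples.
Applying Lemma~\ref{lem:vc} to its superlevel sets and integrating over the level gives
\[
\bP_mR^\flat_{\bw}\le\E R^\flat_{\bw}+n^{o(1)}\sqrt{n/m}\,\Phi(\bw).
\]
The function $D$ is a monic polynomial of degree $q$ in its second argument.
Expand it in $s^\sharp$, using \eqref{eq:breg} for the linear term. For $\bb\ne0$ this gives, on the samples,
\[
R_{\bw}\le R^\flat_{\bw}+(s^\sharp)^q+n^{o(1)}\Phi(\bw)\sum_{l=1}^{q-1}\big(|s^\sharp|/\|\bb\|\big)^l.
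\]
By Lemma~\ref{lem:gauss}, $\sum_i(s_i^\sharp)^2\le(1+o(1))n\|\bb\|^2$.
So $\bP_m(s^\sharp)^q\le(1+o(1))n^{q/2}\|\bb\|^q/m$.
The sum over $l$ has average $\lesssim\sqrt{n/m}+n^{(q-1)/2}/m\le n^{-1/2+o(1)}$.
\end{proof}

\subsection{Concluding the Proof}

Let $f\in F$, so that $\ip{\bx}{\bPsi}=-R$ on the samples.
Lemma~\ref{lem:plus} gives $|\cL_m\ip{\bx}{\bPsi}|\le\zeta\,\bP_+R$.
By the definition of $\fm$,
\[
\frac\tau\gamma\cdot\frac{n^{q/2}}m=(\gamma-\tau)\frac{\fm(\tau)}m\le(1-\delta/3)(\gamma-\tau).
\]
Lemmas~\ref{lem:cert}--\ref{lem:minus} and \eqref{eq:R2} now give
\begin{align*}
0=\cL_m(f-f_0)&\ge\int\Big[(1-\zeta)\bP_+R_{\bw}-\frac\tau\gamma\bP_mR_{\bw}\Big]d\nu\\
&\ge\int\Big[Y(\bw)-(1-\delta/4)(\gamma-\tau)\|\bb\|^q-\zeta\Phi(\bw)\Big]d\nu
\ \ge\ (c\bar\beta-\zeta)\int\Phi\,d\nu.
\end{align*}
Since $\bar\beta\gtrsim r^{-1/2}$, we get $\Phi=0$ almost everywhere, so $R\equiv0$.
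Then $\bx=0$ by Lemma~\ref{lem:plus}, and $f=f_0$. \hfill$\blacksquare$

\section{Conclusion}

For every $q>1$, enough samples make positivity sufficient to identify the teacher, but a linear number is enough only up to degree two.
Above degree two, the threshold is set by how many labels lie below the background that memorization creates.
In that range, weight decay saves a polynomial factor in the sample size.

We have not determined the sharp constant for fixed $r$, or the threshold when $r$ is a power of $n$.
The exponent $\kappa$ is also specific to exact labels.
If each label may be missed by a fixed $\eta>0$, then Lemma~\ref{lem:mem}, applied to $\max(y_i,\eta)$, gives approximate memorizers for $q>2$ up to $m=c_\eta n^{q/2}$.

\appendix
\section*{Appendix}

We record two standard tools and then prove Lemmas~\ref{lem:mem}, \ref{lem:sub} and~\ref{lem:cert}.

\section{Standard Tools}\label{app:tools}

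\begin{lemma}[\citealp{vershynin,goldberg}]\label{lem:vc}
For a class of sets of VC dimension at most $V$, the frequencies in $N$ i.i.d.\ samples are uniformly within $C\sqrt{V/N}$ of the probabilities, with probability at least $1-e^{-V}$.
Suppose that membership in the sets is given by a fixed Boolean combination of inequalities that are polynomials of bounded degree in $V$ real parameters. Then the VC dimension is $O(V)$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $\bv_1,\dots,\bv_N\sim N(0,\bI_d)$ be independent, with $d\le n$, and let $T\ge0$ and $l\ge2$. W.h.p.,
\[
\sup_{\|\bb\|=1}\Big(\sum_i(|\ip{\bb}{\bv_i}|-T)_+^l\Big)^{1/l}\le\sqrt n+n^{1/4}+\big(N\,\E(|g|-T)_+^l\big)^{1/l}.
\]
\end{lemma}

\begin{proof}
The left side is the supremum of $\sum_ix_i\ip{\bb}{\bv_i}-T\|\bx\|_1$ over $\|\bb\|=1$ and $\|\bx\|_{l/(l-1)}\le1$.
On this set $\|\bx\|\le1$, so
\[
\|\bx\bb^\top-\bx'\bb'^\top\|_F^2\le\|\bx-\bx'\|^2+\|\bb-\bb'\|^2.
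\]
The Sudakov--Fernique inequality for processes with equal means \citep{adler} bounds the expected supremum by that of $\ip{\mathbf g}{\bx}+\ip{\mathbf g'}{\bb}-T\|\bx\|_1$, with independent standard Gaussian vectors $\mathbf g,\mathbf g'$.
This is at most $\sqrt n+(N\,\E(|g|-T)_+^l)^{1/l}$.
The supremum is $1$-Lipschitz in the $\bv_i$, so Gaussian concentration finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:mem}}\label{app:mem}

\parheading{Small labels.}
Let $(\bv_i^*)_{i\in L}$ be the basis dual to $(\bv_i)_{i\in L}$ in their span.
Since $d-|L|\ge3n/4$, the usual bound on the least singular value gives $\|\bv_i^*\|\lesssim n^{-1/2}$ w.h.p.
The network $f_L(\bv)=\sum_{i\in L}y_i|\ip{\bv_i^*}{\bv}|^q$ fits the labels in $L$.
W.h.p., its mean and its values at all other samples are at most $Q_2n^{1-q/2+o(1)}$.

\parheading{Remaining labels.}
Let $\bPi$ project onto the orthogonal complement of this span, which has dimension $d'$. For $j\notin L$, put
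\[
\bs_j=\frac{\bPi\bv_j}{\|\bPi\bv_j\|},\qquad
t_j=\big(y_j-f_L(\bv_j)\big)\Big(\frac{d'}{\|\bPi\bv_j\|^2}\Big)^{q/2}-Q_1.
\]
W.h.p. $\|\bPi\bv_j\|^2/d'=1+O(n^{-1/3})$ for all $j$.
Also $y_j/(y_j-Q_1)\le n^{o(1)}$ by \eqref{eq:memhyp}.
Hence $t_j=(1+o(1))(y_j-Q_1)$ uniformly.
Given $(\bv_i)_{i\in L}$, the $\bs_j$ are independent uniform unit vectors, independent of $\bt$.

Let $\chi=\E|\ip{\bs_i}{\bs_j}|^q\sim\gamma(d')^{-q/2}$ for $i\ne j$, and note that $m\chi\le n^{o(1)}$.
Let $\bXi$ have zero diagonal and off-diagonal entries $|\ip{\bs_i}{\bs_j}|^q-\chi$.
Given $\bs_i$, the entries in row $i$ are independent and centered, with each fixed $L^l$ norm $O(\chi)$.
Rosenthal's inequality and a union bound give, w.h.p.,
\[
\max_{i,j}|\Xi_{ij}|\le\chi n^{o(1)},\qquad\|\bXi\bt\|_\infty\le\chi\sqrt m\,n^{o(1)}\max_iy_i.
\]

Next we bound the operator norm of $\bXi$.
The integral operator $\mathcal T$ on the sphere with kernel $|\ip{\bs}{\bs'}|^q-\chi$ commutes with rotations and annihilates constants.
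So its nonzero eigenvalues have multiplicity at least $d'$, and $\tr\mathcal T^4\le(\tr\mathcal T^2)^2/d'\lesssim\chi^4/n$.
In $\E\tr\bXi^4$, each term with four distinct indices equals $\tr\mathcal T^4$.
The other $O(m^3)$ terms are each $O(\chi^4)$.
Thus $\E\tr\bXi^4\lesssim(m\chi)^4/n\to0$, and $\bXi$ has operator norm $o(1)$ w.h.p.

We may therefore solve $((1-\chi)\bI+\bXi)\bal=\bt$, and the solution satisfies $\|\bXi\bal\|\le2\|\bXi\bt\|$.
From $(1-\chi)\bXi\bal=\bXi\bt-\bXi(\bXi\bal)$ and Cauchy--Schwarz,
\[
\|\bXi\bal\|_\infty\lesssim\big(1+m\max_{i,j}|\Xi_{ij}|\big)\|\bXi\bt\|_\infty
\le n^{-1/2+o(1)}\,m\chi\max_iy_i=o(Q_2-Q_1).
\]
Hence $\alpha_j=(1+o(1))(y_j-Q_1)>0$ for all $j\notin L$.
By \eqref{eq:memhyp}, $\alpha_0:=Q_1-\chi\sum_{j\notin L}\alpha_j\ge0$. So
\[
f(\bv)=f_L(\bv)+(d')^{-q/2}\Big(\alpha_0\|\bPi\bv\|^q+\sum_{j\notin L}\alpha_j|\ip{\bs_j}{\bv}|^q\Big)
\]
is a network, since $\|\bPi\bv\|^q$ is a positive multiple of an average of neurons.
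By construction it fits every label.
Its mean is $\E f_L+(1+O(1/n))Q_1\le Q_2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

Let $\mathbb B$ be the unit ball of $\R^r$.
Let $\mathcal P$ be the space of functions $\psi(\ba)=\int_{\mathbb B}\omega(\bu)|\ip{\ba}{\bu}|^qd\bu$ with $\omega$ bounded.
For such a function,
\begin{equation}\label{eq:test}
\int\psi(\ba)\,d\nu-\sum_jc_j\psi(\bth_j)=\int_{\mathbb B}\omega\Delta.
\end{equation}
We claim that $\mathcal P$ contains functions, smooth away from the origin, of two kinds:
\begin{enumerate}
\item[(i)] a function $\psi_0$ with $\psi_0(\ba)\asymp\|\ba\|^{q-2}\|\be\|^2$;
\item[(ii)] functions with arbitrary prescribed gradients at $\bth_1,\dots,\bth_k$.
\end{enumerate}
This is trivial for $r=1$, so let $r\ge2$.

Suppose that $q$ is not an even integer.
The Funk--Hecke multiplier of $|t|^q$ on spherical harmonics of even degree $l$ is a nonzero multiple of the reciprocal of a product of two gamma functions, with arguments $(q-l)/2+1$ and $(q+l+r)/2$ \citep[see][]{koldobsky}.
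It is therefore nonzero.
So, restricted to the sphere, $\mathcal P$ contains every even polynomial.
The polynomial $\prod_j(1-\ip{\ba}{\bth_j}^2)$ gives (i), and Hermite interpolation at the points $\pm\bth_j$ gives (ii).

Suppose that $q\ge4$ is even, so that $k=r$.
Then $\mathcal P$ consists of all forms of degree $q$.
Let $\xi_j$ be the linear forms dual to the $\bth_j$.
The form $\|\ba\|^{q-4}\sum_{i<j}\xi_i^2\xi_j^2$ gives (i), and the forms $\xi_j^{q-1}\xi_l$ give (ii).

Property (ii) also shows that the functions $\sigma'(\ip{\bth_j}{\cdot})$ are linearly independent.
A linear relation among them would force the same relation among the $\nabla\psi(\bth_j)$, for every $\psi\in\mathcal P$.

By (i) and \eqref{eq:test}, $\cE\lesssim\int_{\mathbb B}|\Delta|$.
For the functions in (ii), Taylor's formula and Euler's identity show that the left side of \eqref{eq:test} is $\sum_j\ip{\nabla\psi(\bth_j)}{\bh_j}+O(\cE)$.
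Hence $\Gamma\lesssim\int_{\mathbb B}|\Delta|$.
In the other direction, \eqref{eq:breg} and \eqref{eq:expand} give
\[
|\Delta(\bu)|\lesssim\Gamma\Big(1+\sum_j|\ip{\bth_j}{\bu}|^{q-2}\Big)\qquad(\bu\in\mathbb B).
\]
The bracket is integrable because $q>1$.
So for small $\eta>0$, the set $U=\{\bu\in\mathbb B:\min_j|\ip{\bth_j}{\bu}|\ge\eta\}$ satisfies $\sup_U|\Delta|\lesssim\Gamma\lesssim\int_U|\Delta|$.

It remains to pass to the samples.
The function $\Theta(t,s)=D(t,s)/s^2$ extends continuously to the compact set $\{\eta\le|t|\le1,\ |s|\le2\}$. For $\bw\in\mathcal V_j$ with $\ba\ne0$,
\[
R_{\bw}(\bu,0)=\|\ba\|^{q-2}\ip{\be}{\bu}^2\,\Theta\big(\ip{\bth_j}{\bu},\ \ip{\be}{\bu}/\|\ba\|\big).
\]
So the functions $\Delta/\Gamma$ with $\Gamma>0$ are bounded and equicontinuous on $U$, uniformly in $\nu$ and $n$.
By the Arzel\`a--Ascoli theorem, the law of large numbers holds uniformly over their absolute values.
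The Gaussian density is bounded below on $U$, which gives the claim. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Write $q=2p$ and $\mu_l=\E_\beta x^{2l}/\E g^{2l}\asymp\varepsilon^{2l}$, so that $\tau=\gamma\mu_p$.
The multinomial theorem gives
\begin{equation}\label{eq:multi}
Y(\bw)=\gamma\sum_{l_0+\dots+l_r=p}\binom{p}{l_0,\dots,l_r}\Big(\prod_{j=1}^r\mu_{l_j}-\mu_p\Big)\|\bb\|^{2l_0}\prod_{j=1}^ra_j^{2l_j}.
\end{equation}
Integration by parts gives $(2l+1)\E_\beta x^{2l}=\E_\beta x^{2l+2}+q\beta\,\E_\beta x^{2l+q}$. Thus
\[
\frac{\mu_l}{\mu_{l+1}}=1+\rho_l,\qquad\rho_l=q\beta\,\frac{\E_\beta x^{2l+q}}{\E_\beta x^{2l+2}}\asymp\beta\varepsilon^{q-2}\ge\bar\beta.
\]
Moments are strictly log-convex and $q>2$, so $\rho_{l+1}\ge(1+c)\rho_l$ for $l<p$, uniformly in $\beta$.
Each term of the sequence $1,\,1+\rho_0,\,\dots,\,1+\rho_{p-1}$ therefore exceeds the previous one by a factor of at least $1+c\bar\beta$.

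Now $1/\mu_p=\prod_{l<p}(1+\rho_l)$.
The product $\prod_j(1/\mu_{l_j})$ has $p-l_0$ factors of the same form, and its $i$-th smallest index is at most $i-1$.
Unless $l_j=p$ for some $j\ge1$, either a factor is missing or an index is strictly smaller. In that case
\[
\prod_j\mu_{l_j}-\mu_p\gtrsim\bar\beta\prod_j\mu_{l_j}\gtrsim\bar\beta\,\varepsilon^{q-2l_0}.
\]
If $l_j=p$ for some $j\ge1$, the coefficient is zero.
So $Y$ vanishes at the teacher's neurons, and all terms of \eqref{eq:multi} are nonnegative.

The term with $l_0=p$ equals $(\gamma-\tau)\|\bb\|^q$.
The terms with $l_0=1$ sum to $\gtrsim\bar\beta\varepsilon^{q-2}\|\ba\|^{q-2}\|\bb\|^2$.
Those with $l_0=0$ sum to $\gtrsim\bar\beta\varepsilon^q(\|\ba\|^q-\sum_ja_j^q)$, and
\[
\|\ba\|^q-\sum_ja_j^q\ge\|\ba\|^{q-2}\big(\|\ba\|^2-\max_ja_j^2\big)\ge\tfrac12\|\ba\|^{q-2}\|\be\|^2.
\]
Adding the three contributions proves the lemma. \hfill$\square$

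\end{document}
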